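# OPTIMAL CONVERGENCE RATES AND DECAYING RANDOM NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many function evaluations are needed to locate, with probability $3/4$, the minimizer $x^*$ of a smooth, strongly convex function of a fixed number $N$ of variables. The evaluations carry independent mean-zero noise of amplitude at most $\sigma\|x-x^*\|^q$. If $0\le q<2$ and only bounds on the Hessian are assumed, the worst-case cost of accuracy $\epsilon$ has exact order $\epsilon^{-(2-q)/\theta}$, where $\theta=\min(1,1/2+q/N)$. Averaging alone gives $\theta=1/2$. The gain comes from a variant of implicit filtering that moves each stencil point to a place where the noise is observed to be small. The lower bounds hold for all randomized methods.

For $q<2$ we also find the exact order for every integer degree of smoothness and under every moment bound of order at least two, up to a logarithmic factor in one borderline case. For bounded noise the cost has order $\log(1/\epsilon)$ when $q=2$. It has order $\log\log(1/\epsilon)$ when $q>2$ and the third derivatives are bounded.

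**Key words.** noisy optimization, implicit filtering, decaying noise, minimax rates, oracle complexity

**AMS subject classifications.** 65K05, 62L20, 90C56, 90C60

## 1. Introduction.

In this paper we ask how the rate at which noise decays near a minimizer determines the rate at which the minimizer can be found. The objective is $f=f_s+\phi$, where $f_s$ is smooth and strongly convex on $R^N$ with minimizer $x^*$, and

$$|\phi(x)|\le\sigma\|x-x^*\|^q. \tag{1.1}$$

Gilmore and Kelley [7] proved linear convergence of implicit filtering for $q=2$ and small $\sigma$. Choi and Kelley [4] proved superlinear convergence of an idealized BFGS variant for $q>2$. They point out that the noise may be random, but analyze it as a fixed function. That approach cannot reach $q<2$, where a fixed perturbation can make $f$ constant near $x^*$.

We let the noise be random, with mean zero and independent from call to call. For fixed $N$, and $f_s$ with bounded derivatives of orders $2$ through $\beta$, we prove that the optimal number of evaluations for accuracy $\epsilon$ has order

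$$\epsilon^{-\alpha},\qquad \alpha=\min\left\{\frac{2-q}{\min(1,\ 1/2+q/N)},\ \frac{2(\beta-q)}{\beta-1}\right\},\qquad 0\le q<2. \tag{1.2}$$

The order is $\log(1/\epsilon)$ for $q=2$, and $\log\log(1/\epsilon)$ for $q>2$ and $\beta\ge3$. None of these results requires $\sigma$ to be small.

The main point is the first term in (1.2). At distance $r$ from $x^*$ the variation of $f_s$ is about $r^2$ and the noise may be as large as $r^q$. Averaging therefore takes $r^{-2(2-q)}$ samples. However, (1.1) also says that a noisy point is far from $x^*$, while a quiet point gives accurate values. A method that uses both facts is polynomially faster. For $q=1$ the cost falls from $\epsilon^{-2}$ to $\epsilon^{-\max(1,\,2N/(N+2))}$. A polynomial gain remains if (1.1) is weakened to a bound on any moment above the second. It disappears if only the variance is bounded.

For $q=0$, (1.2) is the classical rate of stochastic approximation [5], [3], [12]; see [17] for recent work on the dependence on $N$. The closest work on decaying random noise is [13], [8], [1]. These papers obtain a cost of essentially $\epsilon^{-2}$ when the variance is proportional to $f_s(x)-f_s(x^*)$, and linear convergence when it is proportional to the square of that quantity. The results in [2], [9] allow the noise to decay but treat it as a fixed perturbation. In variational Monte Carlo, where the variance vanishes at an exact eigenstate, the variance has long been used as an objective in its own right [16]. That is not enough here, because (1.1) is only an upper bound and the noise may vanish in many other places.

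To our knowledge the dimension-dependent exponent in (1.2) and the matching lower bound are new. Our results concern fixed $N$. The constants in our upper bounds grow at least exponentially with $N$, and we make no claim about practical performance.

In § 2 we give the assumptions and state the results. In § 3 we describe the algorithms for slowly decaying noise, and in § 4 we prove the lower bounds. In § 5 we treat $q\ge2$.

## 2. A Model Problem.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms on $R^N$, and $|X|_\nu$ for the $L^\nu$ norm of a random variable $X$.

### 2.1. Assumptions.

Fix $0<m<M$, $L>0$, an integer $\beta\ge2$, a moment order $\nu\in[2,\infty]$, and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive for $r>0$.

ASSUMPTION 2.1. *The function $f_s$ is in $C^\beta(R^N)$ and its minimizer $x^*$ lies in $[-1,1]^N$. The eigenvalues of $\nabla^2f_s(x)$ lie in $[m,M]$ for all $x$. If $\beta\ge3$, the partial derivatives of orders $3,\dots,\beta$ are bounded in absolute value by $L$.*

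ASSUMPTION 2.2. *A call at $x\in R^N$ returns $f(x)=f_s(x)+\phi(x)$. Conditionally on the past, $\phi(x)$ has a law that depends only, and measurably, on $x$, and*

$$E\,\phi(x)=0,\qquad |\phi(x)|_\nu\le\omega(\|x-x^*\|). \tag{2.1}$$

Thus (1.1) is the case $\nu=\infty$, $\omega(r)=\sigma r^q$, with the convention $r^0=1$. With $f^*=f_s(x^*)$, Assumption 2.1 implies

$$\frac m2\|x-x^*\|^2\le f_s(x)-f^*\le\frac M2\|x-x^*\|^2. \tag{2.2}$$

A *method* chooses its calls adaptively, possibly at random, and returns a point $\hat x$. It may know the parameters above, but not $f_s$ or the laws of the noise. Let $T(\epsilon)$ be the least $n$ such that some method making at most $n$ calls has

$$P(\|\hat x-x^*\|\le\epsilon)\ge3/4$$

for every problem that satisfies Assumptions 2.1 and 2.2.

The positive constants $c$ and $C$ may change from line to line. They depend on $N$ and the fixed parameters, but not on $\epsilon$ or on the particular problem. We write $X\asymp Y$ if $cY\le X\le CY$ for all sufficiently small $\epsilon$.

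### 2.2. The Optimal Rates.

For $0\le q<2$ define

$$\gamma=\frac12-\frac1\nu,\qquad \theta=\frac12+\min\left(\frac qN,\gamma\right),\qquad \alpha_1=\frac{2-q}{\theta},\qquad \alpha_2=\frac{2(\beta-q)}{\beta-1}. \tag{2.3}$$

THEOREM 2.1. *Let $\omega(r)=\sigma r^q$ with $\sigma>0$ and $0\le q<2$, and let $\alpha=\min(\alpha_1,\alpha_2)$. Then*

$$T(\epsilon)\asymp\epsilon^{-\alpha},$$

*except possibly when $2<\nu<\infty$ and $q=N\gamma$. In that case $c\,\epsilon^{-\alpha}\le T(\epsilon)\le C\epsilon^{-\alpha}\log^2(1/\epsilon)$ for small $\epsilon$.*

If $q\ge1$ or $\beta=2$, then $\alpha_1\le4-2q\le\alpha_2$. So additional smoothness is of no help once the noise decays at least linearly. If $q<N/2$, any moment of order $\nu>2N/(N-2q)$ gives the same rate as boundedness.

For bounded noise the decay need not be a power. We call $\omega$ *subquadratic* if $\omega(r)/r^{q_0}$ is nonincreasing for some $q_0\in[0,2)$. This allows logarithmic factors and a positive noise floor. Define

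$$n_\omega(r)=\sup_{0<\delta\le r}\ \frac{\omega(\delta)}{r^2}\,\min\left\{\frac{\omega(\delta)}{r^2},\ \left(\frac r\delta\right)^{N/2}\right\}. \tag{2.4}$$

THEOREM 2.2. *If $\nu=\infty$, $\beta=2$, and $\omega$ is subquadratic, then $T(\epsilon)\asymp n_\omega(\epsilon)$.*

The last result covers the exponents considered in [7] and [4].

THEOREM 2.3. *Let $\omega(r)=\sigma r^q$ with $\sigma>0$.*

1. *If $q=2$ and $\nu=\infty$, then $T(\epsilon)\asymp\log(1/\epsilon)$.*
2. *If $q>2$ and $\beta\ge3$, then $T(\epsilon)\asymp\log\log(1/\epsilon)$.*

We leave open whether the logarithm in Theorem 2.1 is needed, and the exact order for $q=2$ and $\nu<\infty$.

## 3. Implicit Filtering with a Movable Stencil.

Like implicit filtering, our method samples on a stencil whose scale is reduced as the iteration progresses. The difference is that each stencil point may move within a small cell.

In §§ 3.1–3.3 the only property of $f_s$ that we use is (2.2). Those results therefore remain valid, with adjusted $m$ and $M$, if one adds a deterministic perturbation bounded by $\epsilon_0\|x-x^*\|^2$ with $\epsilon_0<m/2$. Such a perturbation may create many local minima.

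### 3.1. The Basic Algorithm.

Let $K=\lceil12\sqrt{NM/m}\,\rceil$ and $r_j=2^{-j}$.

ALGORITHM 3.1. `cellfilter`$(J)$

1. Set $x_0=0$.
2. For $j=0,\dots,J-1$:
   - (a) Divide $x_j+[-r_j,r_j]^N$ into $K^N$ congruent closed cubes, the *cells*.
   - (b) For each cell $Q$ call a sampler, which returns a point $y_Q\in Q$ and a score $U_Q\in(-\infty,\infty]$.
   - (c) Set $x_{j+1}=y_Q$ for a cell of least score.

We always have $\|x_{j+1}-x_j\|_\infty\le r_j$, and all cells lie in $[-2,2]^N$.

Stage $j$ is *on track* if $\|x_j-x^*\|_\infty\le r_j$. Stage $0$ is on track. In a stage that is on track we write $r=r_j$ and fix a cell $Q^*$ that contains $x^*$. The stage *succeeds* if

$$U_{Q^*}\le\sup_{Q^*}f_s+\frac{mr^2}{128}\qquad\text{and}\qquad U_Q\ge\inf_Qf_s-\frac{mr^2}{128}\quad\text{for every cell }Q. \tag{3.1}$$

Probabilities for a stage are conditional on the earlier stages.

LEMMA 3.1. *If stage $j$ is on track and succeeds, then $\|x_{j+1}-x^*\|\le r_{j+1}$.*

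*Proof.* A cell has diameter at most $(r/6)\sqrt{m/M}$. By (2.2), $\sup_{Q^*}f_s\le f^*+mr^2/72$. By (3.1), the selected cell $Q$ satisfies

$$\inf_Qf_s\le f^*+\frac{mr^2}{72}+\frac{mr^2}{64}\le f^*+\frac{mr^2}{32}.$$

Hence its distance from $x^*$ is at most $r/4$, and $\|x_{j+1}-x^*\|\le r/4+r/6$. □

### 3.2. Finding Quiet Points.

Let $s(x)=|\phi(x)|_2$. A *pair* at $x$ consists of two calls, with values $f$ and $f'$. The quantity $D=(f-f')/\sqrt2$ satisfies $ED^2=s(x)^2$. From $t$ pairs we form

$$\hat s_t(x)=\Big(\frac1t\sum_{i=1}^tD_i^2\Big)^{1/2}.$$

LEMMA 3.2. $\ |\hat s_t(x)-s(x)|_2\le5\,|\phi(x)|_\nu\,t^{-\gamma}$.

*Proof.* Let $w=\sqrt2\,|\phi(x)|_\nu$, so that $|D|_\nu\le w$. We may assume that $w>0$. Put $b=wt^{1/\nu}$ and write $D=D'+D''$, where $D'=D$ if $|D|\le b$ and $D'=0$ otherwise. Let $s',s''$ be the $L^2$ norms of the two parts, and let $\hat s',\hat s''$ be their empirical counterparts.

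For finite $\nu$ we have $(s'')^2\le w^\nu b^{2-\nu}=w^2t^{-2\gamma}$. For $\nu=\infty$ we have $s''=0$. The triangle inequality gives

$$|s-s'|\le s'',\qquad |\hat s_t-\hat s'|_2\le|\hat s''|_2=s''.$$

The variance of $(\hat s')^2$ is at most $b^2(s')^2/t$. If $s'>0$, then $|\hat s'-s'|\le|(\hat s')^2-(s')^2|/s'$, and so

$$|\hat s'-s'|_2\le b/\sqrt t=wt^{-\gamma}.$$

This also holds if $s'=0$. The three errors add up to at most $3wt^{-\gamma}$. □

The first sampler holds a knockout tournament for the least variance. As in [6], later rounds use more samples. The bracket is geometric, so that a point competes only with its neighbors. The neighbors of $x^*$ have small noise, and by Lemma 3.2 few samples are needed to compare them. The score is a sample mean penalized by the sample standard deviation, as in [10].

ALGORITHM 3.2. `knockout`$(Q,n,\lambda)$

1. Let $I$ be the integer with $2^{NI}\le n<2^{N(I+1)}$. Subdivide $Q$ dyadically, so that level $i$ consists of $2^{Ni}$ cubes. The *champion* of a cube of level $I$ is its center.
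2. For $i=I-1,\dots,0$:
   - (a) Set $t_i=\lceil n2^{-Ni}w_i\rceil$, where $w_i=(i+1)^{-2}+(I-i)^{-2}$.
   - (b) In each cube of level $i$, compute $\hat s_{t_i}$ from new pairs at the champions of its $2^N$ children. One with the least value becomes the champion of the cube.
3. Let $y_Q$ be the champion of $Q$. Take $n$ new pairs at $y_Q$, and let $\bar f$ be the average of the $2n$ values.
4. Return $y_Q$ and $U_Q=\bar f+\lambda\,\hat s_n(y_Q)/\sqrt n$.

Since $\sum w_i<4$ and $\sum_{i<I}2^{Ni}\le n$, the sampler makes at most $(10\cdot2^N+2)n$ calls. It does not use $\omega$ or $\nu$.

For the rest of § 3.2 let $\omega(r)=\sigma r^q$ with $0\le q<2$. Put $\psi(n)=n^{-\theta}$, except that $\psi(n)=(\log^2(3n)/n)^\theta$ when $q=N\gamma>0$.

LEMMA 3.3. *In a stage that is on track, $|s(y_{Q^*})|_2\le Cr^q\sqrt n\,\psi(n)$.*

*Proof.* If $q=0$, then $s\le\sigma$ and there is nothing to prove. Otherwise choose nested dyadic cubes $Q^*=Q_0\supset\dots\supset Q_I$ that contain $x^*$, and let $y_i$ be the champion of $Q_i$. At every point of $Q_i$,

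$$|\phi|_\nu\le\omega_i:=\sigma(2^{-i}r)^q.$$

Let $\Delta_i$ be the largest of the errors $|\hat s_{t_i}-s|$ among the $2^N$ contestants in $Q_i$. Lemma 3.2, applied conditionally on the contestants, gives $|\Delta_i|_2\le5\cdot2^{N/2}\omega_it_i^{-\gamma}$. Since $y_{i+1}$ is one of the contestants,

$$s(y_i)\le s(y_{i+1})+2\Delta_i.$$

We sum these inequalities and use $s(y_I)\le\omega_I\le Cr^qn^{-q/N}$ to obtain

$$|s(y_0)|_2\le Cr^q\Big(n^{-q/N}+n^{-\gamma}\sum_{i=0}^{I-1}2^{(N\gamma-q)i}\min(i+1,I-i)^{2\gamma}\Big).$$

If $N\gamma<q$, the sum is bounded. If $N\gamma>q$, it is at most $C2^{(N\gamma-q)I}\le Cn^{\gamma-q/N}$. If $N\gamma=q$, it is at most $I^{1+2\gamma}=I^{2\theta}$. Each case gives the claim. □

LEMMA 3.4. *There is a constant $C_*$ with the following property. If a stage is on track and uses* `knockout` *with*

$$C_*\lambda^2\psi(n)\le r^{2-q}, \tag{3.2}$$

*then it succeeds with probability at least $1-3K^N/\lambda^2$.*

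*Proof.* Every cell lies within $2\sqrt N r$ of $x^*$. By Chebyshev's inequality and Lemmas 3.2 and 3.3, each of the following $2K^N+1$ inequalities fails with probability at most $\lambda^{-2}$:

$$|\bar f-f_s(y_Q)|\le\frac{\lambda s(y_Q)}{\sqrt n},\qquad |\hat s_n(y_Q)-s(y_Q)|\le C\lambda r^qn^{-\gamma}\qquad\text{for each cell }Q,$$

$$s(y_{Q^*})\le C\lambda r^q\sqrt n\,\psi(n).$$

Suppose that all of them hold. Since $n^{-1/2-\gamma}\le\psi(n)$, the first two give

$$U_Q\ge f_s(y_Q)-C\lambda^2r^q\psi(n)$$

for every cell. All three together give $U_{Q^*}\le f_s(y_{Q^*})+3C\lambda^2r^q\psi(n)$. So (3.2) implies (3.1) if $C_*$ is large. □

THEOREM 3.5. *Let $x^*\in[-1,1]^N$, and let* (2.2) *and Assumption 2.2 hold with $\omega(r)=\sigma r^q$, $0\le q<2$. Run* `cellfilter` *with the sampler* `knockout`.

1. *For each fixed $\eta>0$ the parameters can be chosen so that $\|x_J-x^*\|\le\epsilon$ with probability at least $1-\eta$, at a cost of $O(\epsilon^{-\alpha_1})$ calls. If $q=N\gamma>0$, the cost is instead $O(\epsilon^{-\alpha_1}\log^2(1/\epsilon))$.*
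2. *Use the same $n\ge3$ in every stage, with $J=\lambda=\lceil\log^2n\rceil$. This choice does not depend on $q$, $\sigma$, or $\nu$. The cost is $O(n\log^2n)$, and with probability at least $1-3K^N/J$,*
$$\|x_J-x^*\|\le C\,(n^{-\theta}\log^6n)^{1/(2-q)}.$$

*Proof.* For the first part let $J=\lceil\log_2(1/\epsilon)\rceil$. In stage $j$ take

$$\lambda_j^2=6K^N(J-j)^2/\eta,$$

and let $n_j$ be the least integer that satisfies (3.2). The failure probabilities in Lemma 3.4 add up to less than $\eta$. If no stage fails, Lemma 3.1 gives $\|x_J-x^*\|\le r_J\le\epsilon$.

If $\psi(n)=n^{-\theta}$, then, since $\theta\ge1/2$,

$$\sum_{j<J}n_j=O\Big(\sum_{j<J}(J-j)^4r_j^{-\alpha_1}\Big)=O(\epsilon^{-\alpha_1}).$$

In the remaining case it suffices to multiply each term by $O(\log^2(1/\epsilon))$, because the resulting sample sizes are polynomial in $1/\epsilon$.

For the second part let $j$ be the first stage that violates (3.2), or $j=J$ if there is none. With the stated probability all earlier stages succeed, and then $\|x_j-x^*\|_\infty\le r_j$. The later steps add at most $2r_j$ to this error. Either $r_j^{2-q}<C_*J^2\psi(n)\le Cn^{-\theta}\log^6n$, or $r_j=2^{-J}$, which decays faster than any power of $n$. □

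### 3.3. Bounded Noise.

Now let $\nu=\infty$ and let $\omega$ be subquadratic. Replacing $\delta$ by $t\delta$ in (2.4), and using $t^{q_0}\omega(\delta)\le\omega(t\delta)\le\omega(\delta)$, gives

$$t^{-(2-q_0)}n_\omega(r)\le n_\omega(tr)\le t^{-4}n_\omega(r),\qquad 0<t\le1. \tag{3.3}$$

Write $n_*=n_\omega(r)$. Considering the two terms of the minimum in (2.4) separately shows that

$$\omega(\delta)^2\le r^4\big(n_*+n_*^2(\delta/r)^N\big),\qquad 0\le\delta\le r. \tag{3.4}$$

The case $\delta=0$ follows by monotonicity.

The second sampler walks along a space-filling curve, a familiar device in global optimization [14]. The Hilbert curve maps $[0,1]$ onto a cube of side $\ell$, and is Hölder continuous with exponent $1/N$ and constant $2\sqrt{N+3}\,\ell$; see [14]. A cell has side $2r/K$. So for each cell $Q$ there is a map $\Gamma$ from $[0,1]$ onto $Q$ with

$$\|\Gamma(t)-\Gamma(t')\|\le r|t-t'|^{1/N}. \tag{3.5}$$

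ALGORITHM 3.3. `walk`$(Q,n)$

1. Set $t=0$, and let $y_Q$ be the center of $Q$.
2. For $i=1,\dots,n$:
   - (a) Take a pair at $\Gamma(t)$, with values $f_i,f_i'$, and set $D_i=(f_i-f_i')/\sqrt2$.
   - (b) Increase $t$ by $\max(D_i^2-2r^4n_*,\,0)/(2r^4n_*^2)$.
   - (c) If $t>1$, return $y_Q$ and $U_Q=+\infty$.
3. Return $y_Q$ and $U_Q=n^{-1}\sum_i f_i$.

Large noise pushes the walk forward, but can never push it past $x^*$. The length of the parameter interval therefore limits the total noise that enters the average.

THEOREM 3.6. *Let $x^*\in[-1,1]^N$, and let* (2.2) *and Assumption 2.2 hold with $\nu=\infty$ and $\omega$ subquadratic. With the sampler* `walk` *and suitable sample sizes,* `cellfilter` *reaches accuracy $\epsilon$ with probability at least $3/4$ in $O(n_\omega(\epsilon))$ calls.*

*Proof.* Consider a stage that is on track, with an integer $n\ge n_*$. In $Q^*$ write $x^*=\Gamma(t^*)$. While $t\le t^*$, (3.4) and (3.5) give, almost surely,

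$$D_i^2\le2\,\omega\big(r(t^*-t)^{1/N}\big)^2\le2r^4n_*+2r^4n_*^2(t^*-t).$$

So $t$ never exceeds $t^*$, and $U_{Q^*}$ is finite.

In an arbitrary cell let $S\le n$ be the number of pairs taken. The first $S-1$ of them advance $t$ by at most $1$ in total. By subquadraticity and (3.4), the last satisfies

$$D_S^2\le2\,\omega(2\sqrt Nr)^2\le C\omega(r)^2\le Cr^4n_*n.$$

Hence

$$\sum_{i\le S}D_i^2\le2r^4n_*n+2r^4n_*^2+D_S^2\le Cr^4n_*n.$$

Let $\phi_i$ be the noise in $f_i$, and let $W=\sum_{i\le S}\phi_i$. The event $\{S\ge i\}$ is determined before pair $i$ is drawn. Conditionally on the past, $\phi_i$ has mean zero and the same second moment as $D_i$. Therefore

$$EW^2=E\sum_{i\le S}D_i^2\le Cr^4n_*n.$$

If $U_Q$ is finite, it equals $W/n$ plus an average of values of $f_s$ on $Q$. By Chebyshev's inequality and a union bound over the cells, (3.1) fails with probability at most $Cn_*/n$.

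Take $J=\lceil\log_2(1/\epsilon)\rceil$ and $n_j=\lceil C'(J-j)^2n_\omega(r_j)\rceil$ with $C'$ large. The failure probabilities add up to at most $1/4$, and Lemma 3.1 gives the accuracy. By (3.3),

$$n_\omega(r_j)\le C2^{-(2-q_0)(J-j)}n_\omega(\epsilon),\qquad J=O(n_\omega(\epsilon)).$$

So $\sum n_j=O(n_\omega(\epsilon))$. □

### 3.4. Smoother Objectives.

When $q$ is small and $\beta$ is large, a wide stencil is better. The method is Fabian's [5], started close enough to $x^*$ to benefit from the decay.

THEOREM 3.7. *If $\omega(r)=\sigma r^q$ with $0\le q<2$, then $T(\epsilon)=O(\epsilon^{-\alpha_2})$.*

*Proof.* Let $h=c_0\epsilon^{1/(\beta-1)}\le1$. Assumption 2.2 remains true with $\nu=2$. So Theorem 3.5 finds, with probability at least $7/8$, a point $z_0$ with $\|z_0-x^*\|\le h$ in $O(h^{2q-4})$ calls. We condition on such a $z_0$.

Choose weights $b_l$ with $\sum_{l=0}^{\beta-1}b_lP(l)=P'(0)$ for all polynomials $P$ of degree less than $\beta$. With $e_i$ the coordinate vectors, define

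$$g(z)_i=h^{-1}\sum_{l=0}^{\beta-1}b_lf(z+lhe_i).$$

On the ball $\|z-z_0\|\le h$, this estimate of $\nabla f_s(z)$ has bias of norm at most $B=Ch^{\beta-1}$ and total variance at most $V=Ch^{2q-2}$.

Let $k_0=2M/m$ and $a_k=2/(m(k+k_0))$. Let $z_{k+1}$ be the projection of $z_k-a_kg(z_k)$ onto the ball. Since $a_k\le1/M$, the exact gradient step contracts the error by the factor $1-a_km$. The projection does not increase the error. By convexity of the square, $E_k=E\|z_k-x^*\|^2$ satisfies

$$E_{k+1}\le(1-a_km)E_k+a_kB^2/m+a_k^2V.$$

Induction gives

$$E_k\le\frac{B^2}{m^2}+\frac{\max(k_0h^2,\,4V/m^2)}{k+k_0}.$$

For $k=\lceil h^{2q-2\beta}\rceil$ this is at most $Ch^{2\beta-2}$, which is at most $\epsilon^2/8$ if $c_0$ is small. By Markov's inequality the overall failure probability is at most $1/4$. The total cost is $O(h^{2q-2\beta})=O(\epsilon^{-\alpha_2})$. □

## 4. Lower Bounds.

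The usual argument compares two problems with different minimizers [15]. It does not apply directly here, because for $q>0$ the noise vanishes at each candidate minimizer. We instead hide the minimizer in a small quiet hole, placed at random in a region of uniform noise. A method must then either find the hole or average out the noise around it.

Let $\mu=(m+M)/2$. Fix a smooth function $\zeta:R^N\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Put $h=C_0r^{1/(\beta-1)}$ with $C_0\ge4$, and let $r$ be so small that $h\le1$. For $\|z\|\le r$ define

$$f_z(x)=\frac\mu2\|x\|^2+g_z(x),\qquad g_z(x)=\mu\,\zeta(x/h)\left(\frac{\|z\|^2}2-z^Tx\right).$$

The derivatives of $g_z$ of order $k$, $2\le k\le\beta$, are bounded by $Crh^{1-k}\le C/C_0$, with $C$ independent of $C_0$. Also,

$$f_z(x)=\frac\mu2\|x-z\|^2\le5\mu r^2\qquad\text{for }\|x\|\le2r. \tag{4.1}$$

We fix $C_0$ so large that every $f_z$ satisfies Assumption 2.1, with $x^*=z$.

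LEMMA 4.1. *Let $\omega$ be subquadratic, $0<\delta\le r$, and $0<p\le1$. Set $A=\frac12\omega(\delta)p^{-1/\nu}$ and*

$$u=\max\left\{p\left(\frac\delta r\right)^N,\ \ \frac{r^4}{pA^2},\ \ \sup_{r\le\rho\le h}\left(\frac{r\rho}{\omega(\rho)}\right)^2\right\}. \tag{4.2}$$

*If $pA\ge5\mu r^2$ and $64\mu^2u\le1$, then $T(r/4)\ge c/u$, where $c$ depends only on $\mu$.*

*Proof.* We specify the law of the value $Y$ returned at $x$ when the minimizer is $z$. In each case its mean is $f_z(x)$.

*Outer region: $\|x\|>2r$.* Let $A_x=\frac12\omega(\|x\|/2)$, and let

$$Y=\frac\mu2\|x\|^2\pm A_x\quad\text{with probabilities}\quad\frac12\pm\frac{g_z(x)}{2A_x}.$$

Here $|g_z(x)|\le2\mu r\|x\|$, and $g_z(x)=0$ for $\|x\|\ge h$. So $|g_z(x)|/A_x\le8\mu\sqrt u\le1$, and the law is well defined. The noise is at most $2A_x\le\omega(\|x-z\|)$ in absolute value.

*Inner region: $\|x\|\le2r$ and $\|x-z\|\ge\delta$.* Let

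$$Y=0\ \text{ with probability }1-p,\qquad Y=\pm A\ \text{ with probabilities }\ \frac p2\pm\frac{f_z(x)}{2A}. \tag{4.3}$$

This is a probability law by (4.1). We have $|\phi(x)|_\nu\le2|Y|_\nu=\omega(\delta)\le\omega(\|x-z\|)$.

*The hole: $\rho=\|x-z\|<\delta$.* The hole lies inside the ball $\|x\|\le2r$. Let $Y=0$ with probability $1-p$, and $Y=f_z(x)/p$ with probability $p$. Since $f_z(x)/p\le A\rho^2/\delta^2$,

$$|\phi(x)|_\nu\le2|Y|_\nu\le\omega(\delta)\rho^2/\delta^2\le\omega(\rho).$$

Thus Assumption 2.2 holds.

Fix a method that makes $n$ calls, and let $P_z$ be the law of its run on this problem. Let $\tilde P_z$ be the law when (4.3) is used in the hole as well. Let $P_\circ$ be obtained from $\tilde P_z$ by deleting the terms $g_z(x)$ and $f_z(x)$ from the probabilities. Then $P_\circ$ does not depend on $z$.

Let $\mathcal E_z$ be the event that $\|\hat x-z\|\le r/4$ or that some call in the hole returns a nonzero value. Couple $P_z$ and $\tilde P_z$ by using the same random choices, including the same coin of probability $p$ at each call with $\|x\|\le2r$. The two runs agree until that coin comes up at a call in the hole. Hence

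$$P_z(\|\hat x-z\|\le r/4)\le\tilde P_z(\mathcal E_z).$$

For one call, the chi-square divergence of $\tilde P_z$ from $P_\circ$ is $g_z(x)^2/A_x^2$ in the outer region and $f_z(x)^2/(pA^2)$ elsewhere. Both are at most $64\mu^2u$. Relative entropy is bounded by the chi-square divergence. The chain rule and Pinsker's inequality [15] therefore give

$$\tilde P_z(\mathcal E_z)\le P_\circ(\mathcal E_z)+6\mu\sqrt{nu}.$$

Now let $z$ be uniform in the ball of radius $r$. Under $P_\circ$ the run is independent of $z$. The expected number of calls with $\|x\|\le2r$ that return a nonzero value is at most $np$. Each of them lies in the hole with probability at most $(\delta/r)^N$. So the average of $P_\circ(\mathcal E_z)$ over $z$ is at most $4^{-N}+nu$.

It follows that for some $z$ the probability of success is at most $1/4+nu+6\mu\sqrt{nu}$. This is less than $3/4$ if $nu$ is small enough. □

*Proof of Theorem 2.1.* The upper bounds follow from Theorems 3.5 and 3.7, except when $\nu=\infty$ and $q=N/2$. In that case (2.4) gives $n_\omega(\epsilon)\le\sigma\epsilon^{q-2}=\sigma\epsilon^{-\alpha_1}$, and we use Theorem 3.6 in place of Theorem 3.5.

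For the lower bound let $r=4\epsilon$ and $v=C_1r^{\alpha_1}$, where $C_1$ is chosen below and $\epsilon$ is so small that $v\le1$. Take

$$(\delta,p)=(rv^{1/N},\,1)\ \text{ if }q/N\le\gamma,\qquad(\delta,p)=(r,\,v)\ \text{ otherwise}.$$

In both cases $p\ge v$, $p(\delta/r)^N=v$, and

$$pA^2=\frac{\sigma^2}4\delta^{2q}p^{2\gamma}=\frac{\sigma^2}4r^{2q}v^{2\theta-1}=\frac{\sigma^2C_1^{2\theta}}4\cdot\frac{r^4}v.$$

Hence $pA\ge\sigma C_1^\theta r^2/2$, which is at least $5\mu r^2$ if $C_1$ is large. The first two terms in (4.2) are $O(r^{\alpha_1})$. The third is

$$\sigma^{-2}r^2\max(r^{2-2q},h^{2-2q})=O(r^{4-2q}+r^{\alpha_2}).$$

Since $\alpha_1\le4-2q$, we have $u=O(r^\alpha)$. Lemma 4.1 applies for small $\epsilon$ and gives the result. □

*Proof of Theorem 2.2.* The upper bound is Theorem 3.6. For the lower bound let $r=4\epsilon$. Choose $\delta\in(0,r]$ such that, with $a=\omega(\delta)/r^2$ and $k=(r/\delta)^N$,

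$$n_1:=a\min(a,\sqrt k)\ge n_\omega(r)/2.$$

By (3.3), $n_1\ge c\,n_\omega(\epsilon)$, and $a^2\ge n_1\to\infty$ as $\epsilon\to0$.

Take $p=\min(1,C_1\sqrt k/a)$ with $C_1=\max(1,10\mu)$. For small $\epsilon$,

$$pA=\tfrac12r^2\min(a,C_1\sqrt k)\ge5\mu r^2.$$

The first term in (4.2) is $p/k$. It is at most $C_1/(a\sqrt k)$ if $\sqrt k\le a$, and at most $1/a^2$ otherwise. So it is at most $C_1/n_1$. The second term is $4/(pa^2)\le4/n_1$. Since $h=C_0r$, the third is at most $C_0^2/a^2\le C_0^2/n_1$. Lemma 4.1 gives $T(\epsilon)\ge c\,n_1$. □

The dimension-dependent exponent also occurs for Gaussian noise.

COROLLARY 4.2. *Let $0\le q<\min(2,N/2)$ and $\sigma>0$. Replace* (2.1) *by the requirement that $\phi(x)$ be centered normal, possibly degenerate, with standard deviation at most $\sigma\|x-x^*\|^q$. Then $T(\epsilon)\asymp\epsilon^{-\alpha}$, where*

$$\alpha=\min\left\{\frac{2N(2-q)}{N+2q},\ \frac{2(\beta-q)}{\beta-1}\right\}.$$

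*Proof.* For the upper bound apply Theorem 2.1 with a larger $\sigma$ and a finite $\nu$ for which $\gamma>q/N$.

For the lower bound use the construction above with $p=1$, in which the hole is free of noise. Replace the two-point laws by normal laws with the same means and with standard deviations $A_x$ and $A$. The relative entropy of one call is then $g_z^2/(2A_x^2)$ or $f_z^2/(2A^2)$. The rest of the proof is unchanged. □

## 5. Linear and Superlinear Convergence.

In this section we prove Theorem 2.3.

### 5.1. Upper Bounds.

*The case $q=2$, $\nu=\infty$.* We use optimistic subdivision, as in [11]. A dyadic subcube $Q$ of $[-1,1]^N$ at level $j$ has diameter $d_j=2\sqrt N\,2^{-j}$. Let $b=M/2+\sigma$. The *index* of $Q$ is the average of $t$ calls at its center, minus $bd_j^2$. Here $t$ is a fixed integer with

$$16\sigma^2/(m^2t)\le2^{-N-1}.$$

The method keeps a partition into dyadic cubes, starting from $[-1,1]^N$. It repeatedly selects a cube of least index. If that cube has level $J$, the method returns its center. Otherwise it replaces the cube by its children. We may regard all indices as drawn independently in advance.

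Call a cube *live* if its index is at most $f^*$. A cube that contains $x^*$ is almost surely live. Hence every selected cube is live, as are its ancestors.

Let $R=2\sqrt{b/m}>1$. Call a cube of level $j$ *far* if its center is at distance $\rho\ge Rd_j$ from $x^*$, and *near* otherwise. The root is near, each level has at most $C$ near cubes, and the children of a far cube are far.

A far cube is live only if its average noise is at most $bd_j^2-m\rho^2/2\le-m\rho^2/4$. By Chebyshev's inequality this has probability at most $2^{-N-1}$.

Fix a near cube and $i\ge1$. Consider the selected cubes $i$ levels below it for which it is the last near ancestor. Their expected number is at most $2^{Ni}2^{-(N+1)i}=2^{-i}$. So the expected total number of selections is $O(J)$.

By the same estimate, with probability at least $1-C2^{-i}$ the returned cube is near or lies at most $i$ levels below a near cube. In that case the error is at most $(R+1)2^id_J$.

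Fix $i$ with $C2^{-i}\le1/8$, and choose $J=O(\log(1/\epsilon))$ so that this error is at most $\epsilon$. Stop the method after $C'J$ calls. By Markov's inequality, this adds at most $1/8$ to the failure probability if $C'$ is large. Thus $T(\epsilon)=O(\log(1/\epsilon))$.

*The case $q>2$, $\beta\ge3$.* The variance of the noise is bounded on $[-2,2]^N$. So Theorem 3.5, with $q=0$ and $\nu=2$, reaches any fixed accuracy $h_0$ with probability at least $7/8$ in $O(1)$ calls. Call the resulting point $z_0$.

Let $\kappa=\min(q-2,1)$ and $h_{k+1}=h_k^{1+\kappa/2}$. Given $z_k$, interpolate a quadratic to one call at each of the points

$$z_k,\qquad z_k\pm h_ke_i,\qquad z_k+h_k(e_i+e_l)\quad(i<l).$$

Let $z_{k+1}$ be its minimizer if it is strictly convex, and let $z_{k+1}=z_k$ otherwise.

Suppose that $\|z_k-x^*\|\le h_k$. The data differ from the second-order Taylor polynomial of $f_s$ at $x^*$ by a vector $\Delta$ with $E\|\Delta\|^2\le Ch_k^{4+2\kappa}$. So $\|\Delta\|\le h_k^{2+3\kappa/4}$, except with probability at most $Ch_k^{\kappa/2}$.

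In that case, by scaling, the Hessian of the interpolant is within $Ch_k^{3\kappa/4}$ of $\nabla^2f_s(x^*)$. Its gradient at $x^*$ has norm at most $Ch_k^{1+3\kappa/4}$. If $h_0$ is small, it follows that $\|z_{k+1}-x^*\|\le h_{k+1}$, and the failure probabilities add up to at most $1/8$. Since $h_k\le\epsilon$ after $O(\log\log(1/\epsilon))$ steps, the upper bound follows.

### 5.2. Lower Bounds.

Let $q\ge2$. We use quadratic objectives and bounded noise, so the argument applies to every $\beta$ and $\nu$. Set

$$r_1=1/2,\qquad r_{j+1}=c_1r_j^{q-1},$$

where $0<c_1\le1/4$ and $4\mu c_1(3/2)^{q-1}\le\sigma$. Let $J$ be the largest integer with $r_J>2\epsilon$. For small $\epsilon$ we have $J\ge c\log(1/\epsilon)$ if $q=2$, and $J\ge c\log\log(1/\epsilon)$ if $q>2$.

The *candidates* are the $2^J$ points $z=\big(\sum_{j\le J}\xi_jr_j\big)e_1$ with digits $\xi_j=\pm1$. The objective for $z$ is $F_z(x)=\mu\|x-z\|^2/2$. Two candidates whose digits first differ in place $\ell$ are at least $4r_\ell/3$ apart. In particular, no point is within $\epsilon$ of two candidates.

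For each $x$ let $z(x)$ be a nearest candidate, with ties broken in a fixed order. Let $\ell$ be the first place in which $z(x)$ and the true minimizer $z$ differ, with $\ell=J+1$ if they are equal. Let $Z(x,\ell)$ be the set of candidates that would give this value of $\ell$. The call at $x$ returns the least or the greatest value of $F_{z'}(x)$ over $z'\in Z(x,\ell)$, with probabilities that make the mean equal to $F_z(x)$.

If $\ell\ge J$, then $Z(x,\ell)=\{z\}$ and there is no noise. Otherwise $\rho=\|x-z\|\ge2r_\ell/3$, and $Z(x,\ell)$ has diameter at most $8r_{\ell+1}/3\le\rho$. Therefore

$$|\phi(x)|\le4\mu r_{\ell+1}\rho\le4\mu c_1(3/2)^{q-1}\rho^q\le\sigma\rho^q,$$

and Assumption 2.2 holds.

Consider a method that makes $n$ calls. Fix its random choices, and fix the uniform random variables used to choose between the two values at each call. The run is then a function of $z$. For call $i$, record one bit that says which of the two values was returned, and the number $k_i=\max(\ell_1,\dots,\ell_i)$.

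These records determine the run. Indeed, the first $i-1$ calls and the numbers $\ell_1,\dots,\ell_{i-1}$ determine the next point $x_i$ and the first $\min(k_{i-1},J)$ digits of $z$, where $k_0=0$. If $z(x_i)$ disagrees with one of those digits, then $\ell_i$ is known. Otherwise $\ell_i=k_i$. In either case $x_i$, $\ell_i$, and the bit determine the returned value.

The sequence $k_1,\dots,k_n$ is nondecreasing, with values in $\{1,\dots,J+1\}$. So the number of possible outputs is at most

$$2^n\binom{J+n}n\le6^n(3/2)^J,$$

where we used $\binom{J+n}n2^{-n}\le(3/2)^{J+n}$. For a uniformly random candidate, the probability of success is therefore at most $6^n(3/4)^J$. This remains true after averaging over the random choices that were fixed.

Success with probability $3/4$ thus requires $n\ge(J-1)\log(4/3)/\log6$. This completes the proof of Theorem 2.3. □
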